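\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathcal{P}_{n,k}}
\newcommand{\bor}{\hat\beta_{\rm or}}

\begin{document}

\title{Exact Posterior Contraction and an Oracle Threshold for Regression with Sparsely Permuted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two files are linked with errors, some responses are attached to the wrong covariates. For linear regression with at most $k$ mismatches among $n$ records, Chakraborty and Datta showed that a fractional posterior contracts at the squared rate $k\log n/n$. We sharpen this bound for every design. For sub-Gaussian designs we show that the exact rate is $k/n$, and we find its leading constant. We also find the bias of the posterior for the regression coefficients, which has order $k/n$ under tempering. We then remove the dependence on $k$. For Gaussian designs, an untempered posterior with a hierarchical prior contracts around the coefficients at the rate $n^{-1/2}$ for every permutation with $o(n)$ mismatches, without knowing their number or the noise level. If the signal-to-noise ratio is at least $1/3$, it has the same Gaussian limit as when the permutation is known. Below $1/3$, no procedure can match this oracle without information on the number of mismatches.
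\end{abstract}

\section{Introduction}
Files without a common identifier have to be merged by probabilistic record linkage, and the merged file usually contains some false pairs. A Bayesian analysis can treat the correct pairing as a parameter and carry the uncertainty about it into a later regression. To trust such an analysis, one needs to know how fast the posterior contracts, where it is centered, and whether its credible sets cover.

We study the model
\begin{equation}\label{model}
\mathbf y=\Pi X\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim \mathrm N(0,\sigma^2I_n).
\end{equation}
The matrix $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$, and $\Pi$ is the matrix of a permutation $\pi$, so that $y_i=x_{\pi(i)}^T\beta+\epsilon_i$. Let $S(\Pi)=\{i:\pi(i)\ne i\}$, $|\Pi|=|S(\Pi)|$ and $\Pk=\{\Pi:|\Pi|\le k\}$. True values carry the subscript $0$, and we write $S_0=S(\Pi_0)$ and $k_0=|\Pi_0|$. The data are \emph{sparsely permuted} if $k_0=o(n)$.

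Chakraborty and Datta \cite{CD} put the uniform prior $\mathcal U(\Pk)$ on $\Pi$ and a Gaussian prior on $\beta$, and raise the likelihood to a power $\alpha\in(0,1)$. They take $\sigma^2=1$ and $\|X\|_{\rm op}^2=n$, and measure error by the R\'enyi divergence $\alpha L/2$, where
\[
L=\|\Pi X\beta-\Pi_0X\beta_0\|^2 .
\]
Their main result (Theorem 2 and Corollary 1 there) gives $L/n=O(k\log n/n)$ under the posterior, for fixed $d$ and $\alpha$. We determine the true size of this error, and how much of it has to be passed on to $\beta$.

\subsection{Related works}
The problem goes back to \cite{DFG}. Recovering $\Pi_0$ requires a signal-to-noise ratio that grows polynomially in $n$ \cite{PWC,LWX}, so at a fixed ratio inference on $\beta$ cannot rest on recovery. For sparse permutations, \cite{SB} bounded the squared error of constrained least squares by roughly $\{d+k\log(n/k)\}/n$. The pseudo-likelihood of \cite{SDB} treats the pairs as independent draws from a two-component mixture. Its maximizer is asymptotically normal, under regularity conditions, when the permutation is uniformly random and the mismatch fraction is an interior point of $[0,1]$. Sparse permutations lie on the boundary that this excludes. Finite-sample frequentist confidence sets were constructed in \cite{OI}.

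On the Bayesian side, \cite{GAZ} modeled linkage and regression jointly, \cite{WBS} introduced exponential family priors on permutations, and \cite{FWY} studied local approximations to the posterior of a planted matching. We know of no published result that gives the exact contraction rate, or the limiting shape, of a posterior in \eqref{model} with sparsely permuted data.

Our proofs borrow several ideas. The variational bound for fractional posteriors comes from \cite{Zh,BPY}. Gaussian weights along the cycles of a permutation are familiar from spatial random permutations \cite{BU}. Computing a second moment through cycles is due to \cite{BH}, and was extended in \cite{JWX}, in both cases for a uniformly random matching. We also use the tensorization of maximal correlation \cite{Wi}, a comparison of the kind studied in \cite{HN}, and Le Cam's scheme for proving Bernstein--von Mises theorems \cite[Ch.~10]{vdV}.

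\subsection{Our contributions}
Theorem \ref{t1} keeps the assumptions of \cite{CD} and replaces $k\log n$ by the smaller of $k\log(en/k)$ and $k+\|(\Pi_0-I)X\beta_0\|^2$. The two main results go further for random designs.

Theorem \ref{t2} gives the exact first-order behavior of the posterior of \cite{CD}. The loss $L$ is an explicit linear combination of $k$ and $k_0$, up to $o(k)$, and the bias of $\beta$ is also explicit.

Theorem \ref{t3} shows that an untempered hierarchical posterior contracts around $(\beta_0,\sigma_0^2)$ at the squared rate $1/n$, with no dependence on $k_0$. It agrees asymptotically with oracle inference for all sparse permutations if and only if the signal-to-noise ratio is at least $1/3$. The key step is Lemma \ref{l1}: a sparse permutation, whatever its cycles, is indistinguishable from independent contamination once the order of the records is discarded.

\section{Proposed methodology}
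Write $(n)_j=n!/(n-j)!$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

\subsection{Model and prior specification}
The priors on $\Pi$ and on $\vartheta=(\beta,\sigma^2)$ are independent. The $\alpha$-posterior is proportional to the prior times the likelihood raised to the power $\alpha$. Let $w_j$ be the prior probability that $|\Pi|=j$. We call the prior on $\Pi$ \emph{hierarchical} if it is invariant under relabeling of the records and
\begin{equation}\label{H}
c/n\le w_j\le C/n\qquad\text{for all }j\in\{0,2,3,\dots,n\}.
\end{equation}
The simplest example draws $k$ uniformly from $\{0,\dots,n\}$ and then $\Pi\sim\mathcal U(\Pk)$. Indeed, for $j\neq1$ the number $N_j$ of permutations with $|\Pi|=j$ satisfies
\begin{equation}\label{count}
(n)_j/3\le N_j\le|\mathcal P_{n,j}|\le(n)_j .
\end{equation}
Since $(n)_k/(n)_j\ge(k-j)!$, the sum $(n+1)w_j=\sum_{k\ge j}N_j/|\Pk|$ lies between $1/3$ and $1+3e$.

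The benchmark is the oracle maximum likelihood estimator $\hat\vartheta_{\rm or}=(\bor,\hat\sigma^2_{\rm or})$, which is computed with $\Pi_0$ known.

\subsection{Posterior computation}
Suppose $\sigma^2=1$, $\beta\sim\mathrm N(0,\phi I_d)$ and $\Pi\sim\mathcal U(\Pk)$. Put
\[
G=X^TX+(\alpha\phi)^{-1}I_d,\qquad \tilde\beta=G^{-1}X^T\mathbf y,\qquad T_\Pi=\sum_i y_i(x_{\pi(i)}-x_i).
\]
Completing the square shows that the $\alpha$-posterior is given by
\begin{equation}\label{post}
\beta\mid\Pi\sim\mathrm N\big(\tilde\beta+G^{-1}T_\Pi,(\alpha G)^{-1}\big),\qquad
\mathsf P_\alpha(\Pi\mid X,\mathbf y)\propto\exp\Big(\alpha\tilde\beta^TT_\Pi+\frac\alpha2T_\Pi^TG^{-1}T_\Pi\Big).
\end{equation}

\subsection{Alternative problem formulation}\label{alt}
For a random design, let $z_i=(x_i,y_i)$. Let $f_\vartheta$ be the density of a correctly matched pair. A mismatched pair has density $g_\vartheta$, the product of the $x$- and $y$-marginals of $f_\vartheta$. We compare three laws for the data:
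\begin{itemize}
\item $\bar P_{\vartheta,\Pi}$, the law of the pairs in \eqref{model}, listed in uniformly random order;
\item $Q_{\vartheta,j}$, the law of $n$ independent pairs, $j$ from $g_\vartheta$ and the rest from $f_\vartheta$, listed in uniformly random order;
\item $\mu_{\vartheta,\rho}^{\otimes n}$, where $\mu_{\vartheta,\rho}=(1-\rho)f_\vartheta+\rho g_\vartheta$ is the mixture of \cite{SDB}.
\end{itemize}
The last two laws ignore the dependence between mismatched pairs. We use them only in proofs.

\section{Theoretical guarantees}
Throughout, $\Pi_0$ is deterministic. In asymptotic statements $d$, $\vartheta_0$, $\alpha$ and the prior on $\vartheta$ are fixed. The symbols $O_P$ and $o_P$ refer to the joint law of the data and one draw from the posterior. We write $u_i=x_i^T\beta_0$ and $a=\alpha(1-\alpha)$.

\subsection{Posterior contraction for an arbitrary design}

\begin{theorem}\label{t1}
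Let $\sigma^2=1$, $\|X\|_{\rm op}^2\le n$, $\alpha\in(0,1)$, $2\le k\le n$ and $\Pi_0\in\Pk$. Let $\beta\sim\mathrm N(0,\phi I_d)$, and suppose that the prior on $\Pi$ is at least $w\,\mathcal U(\Pk)$ for some $w\in(0,1]$. With $b=\|\beta_0\|$, define
\[
n\epsilon_n^2=\frac d2\log\frac4{1-\alpha}+\frac{b^2}{2\phi}+\log\frac1w
+\min\Big\{8kb^2+2\|(\Pi_0-I)X\beta_0\|^2,\ 2k\log\frac{5(1+2b)n}{k}\Big\}.
\]
Then, for every $t>0$,
\[
\E\,\mathsf P_\alpha\Big(\frac\alpha2L\ge\frac{2(n\epsilon_n^2+t)}{1-\alpha}\ \Big|\ X,\mathbf y\Big)\le e^{-t/2}.
\]
\end{theorem}

\begin{proof}
The log-likelihood ratio is $\ell=\langle\boldsymbol\epsilon,\Pi X\beta-\Pi_0X\beta_0\rangle-L/2$. Let $\mathcal N$ and $\mathcal D$ be the prior integrals of $e^{aL/4+\alpha\ell}$ and $e^{\alpha\ell}$. Since $\E e^{\alpha\ell}=e^{-aL/2}$, Gaussian integration in $\beta$ gives
\[
\E\mathcal N\le\det(I+a\phi X^TX/2)^{-1/2}.
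\]
For a law $\varrho$ on permutations, apply Jensen's inequality to $\log\mathcal D$ under $\varrho\otimes\mathrm N(\beta_0,(\phi^{-1}I+2\alpha X^TX)^{-1})$. Let $\bar L$ be the mean of $L$ under this product, and $K$ its Kullback--Leibler divergence from the prior. We obtain $\log\mathcal D\ge\alpha\langle\boldsymbol\epsilon,v\rangle-\alpha\bar L/2-K$ for a fixed vector $v$ with $\|v\|^2\le\bar L$. Hence
\[
\E\mathcal D^{-1}\le e^{\alpha\bar L+K}=e^{\Gamma+b^2/(2\phi)}\det(I+2\alpha\phi X^TX)^{1/2},\qquad
\Gamma=\alpha\int\|(\Pi-\Pi_0)u\|^2d\varrho+\mathrm{KL}(\varrho\,\|\,\text{prior}).
\]
The ratio of the two determinants is at most $\{4/(1-\alpha)\}^d$. We bound $\Gamma$ in two ways, using $\|u\|^2\le nb^2$.

First take $\varrho=\mathcal U(\Pk)$. By symmetry, $\int\|(\Pi-I)u\|^2d\varrho\le2k\|u\|^2/(n-1)\le4kb^2$. Thus $\Gamma\le\log(1/w)+8kb^2+2\|(\Pi_0-I)u\|^2$.

Next fix $S\supseteq S_0$ with $|S|=k$. Let $l_i$ be an integer nearest to $u_i$, and let $k_l=|\{i\in S:l_i=l\}|$. Take $\varrho$ uniform on the $\prod_l k_l!$ permutations of $S$ that satisfy $l_{\pi(i)}=l_{\pi_0(i)}$ for all $i$. Each has $\|(\Pi-\Pi_0)u\|^2\le k$. Since $\sum_{l\in\mathbb Z}(1+|l|)^{-2}\le3$ and $|l_i|\le2|u_i|$, the multinomial theorem and concavity give
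\[
\log\frac{k!}{\prod_lk_l!}\le\sum_{i\in S}\log\{3(1+|l_i|)^2\}\le k\log3+2k\log\big(1+2b\sqrt{n/k}\big).
\]
Together with $|\Pk|\le(en/k)^kk!$ and $\sqrt3e<5$, this yields $\Gamma\le\log(1/w)+2k\log\{5(1+2b)n/k\}$.

Therefore $\E\mathcal N\cdot\E\mathcal D^{-1}\le e^{n\epsilon_n^2}$. The posterior probability in the statement is at most its own square root, which is at most $(e^{-n\epsilon_n^2-t}\mathcal N/\mathcal D)^{1/2}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The prior of \cite{CD} is the case $w=1$. For fixed $d$ and $b$, the bound is $O(k)$ whenever the $u_i$ are bounded. The next result shows that this is the true order for random designs.

\subsection{Exact posterior contraction under the uniform prior}
Let the $x_i$ be i.i.d.\ from a law $\nu$ with $\E e^{c\|x\|^2}<\infty$ for some $c>0$ and $\Sigma=\E xx^T\succ0$. Write $u=x^T\beta_0$ and $u'=x'^T\beta_0$. Let $\mathcal K$ be the operator on $L^2(\nu)$ with kernel $e^{-a(u-u')^2/2}$. It is Hilbert--Schmidt and positive semidefinite, and its kernel is positive. So its top eigenvalue $\lambda$ is simple and has a positive unit eigenfunction $\Phi$. Let $\E^*$ denote expectation under
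\[
(x,x')\sim\lambda^{-1}\Phi(x)e^{-a(u-u')^2/2}\Phi(x')\,\nu(dx)\nu(dx'),\qquad \epsilon\mid x,x'\sim\mathrm N(\alpha(u'-u),1),
\]
and define $v_\alpha=\frac12\E^*[(u-u')(x-x')]$. In particular $v_1=\mathrm{Cov}(x)\beta_0$. Also $\beta_0^Tv_\alpha>0$ unless $u$ is constant.

\begin{theorem}\label{t2}
Let $\sigma^2=1$, $\alpha\in(0,1]$, $\beta\sim\mathrm N(0,\phi I_d)$ and $\Pi\sim\mathcal U(\Pk)$, where $k\to\infty$ and $k=o(n)$. For every sequence $\Pi_0\in\Pk$, a draw from the $\alpha$-posterior satisfies
\begin{align}
L&=2\beta_0^T(k_0v_1+kv_\alpha)+o_P(k),\label{loss}\\
\beta&=\bor+\frac1n\Sigma^{-1}\{(2\alpha-1)kv_\alpha-k_0v_1\}+(\alpha n\Sigma)^{-1/2}\xi+o_P\Big(\frac kn+\frac1{\sqrt n}\Big),\label{bias}
\end{align}
where $\xi\sim\mathrm N(0,I_d)$ is independent of the data.
\end{theorem}

\begin{proof}
\textbf{Step 1: reduction to edge weights.} Each summand of $T_{\Pi_0}$ depends on at most two others. Hence $T_{\Pi_0}=k_0v_1+O_P(\sqrt{k})$. Also $\tilde\beta+G^{-1}T_{\Pi_0}=\bor+O_P(1/n)$, so $\tilde\beta-\beta_0=O_P(k/n+n^{-1/2})$.

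Put $\zeta_i=y_i^2+\|x_i\|^2$. Then $\|T_\Pi\|\le\sum_{i\in S(\Pi)}\zeta_i$. For small $c$, Jensen's inequality gives
\[
\max_{\Pi\in\Pk}\|T_\Pi\|\le\frac kc\log\Big(\frac1k\sum_{i=1}^ne^{c\zeta_i}\Big)=O_P(k\log(n/k)).
\]
So the exponent in \eqref{post} is $\alpha\beta_0^TT_\Pi+o_P(k)$, uniformly in $\Pi$. Define
\[
e_i=u_{\pi_0(i)}-u_i,\qquad C_\Pi=\sum_{i\in S(\Pi)\cap S_0}e_i(x_{\pi(i)}-x_i),\qquad W(u,\epsilon,u')=e^{\alpha\epsilon(u'-u)-\alpha(u'-u)^2/2},
\]
and let $W_\Pi=\prod_{i\in S(\Pi)}W(u_i,\epsilon_i,u_{\pi(i)})$. We have $y_i=u_i+e_i+\epsilon_i$ and $\sum_iu_i(u_{\pi(i)}-u_i)=-\frac12\sum_i(u_{\pi(i)}-u_i)^2$. Therefore the posterior weight of $\Pi$ is proportional to
\begin{equation}\label{weight}
W_\Pi\exp\{\alpha\beta_0^TC_\Pi+o_P(k)\}.
\end{equation}
Note that $\E_\epsilon W(u,\epsilon,u')=e^{-a(u-u')^2/2}$.

\textbf{Step 2: a lower bound on the total weight.} Fix $0<\lambda'<\lambda''<\lambda$. For large $M$, the restriction of $\mathcal K$ to $\{|u|\le M\}$ has top eigenvalue $\lambda_M>\lambda''$. By the eigenvalue equation, its eigenfunction extends to a positive continuous function $\Phi_M$ of $u\in[-M,M]$. Put
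\[
H(u,\epsilon)=\E_{u'}[W(u,\epsilon,u')\Phi_M(u');|u'|\le M].
\]
Then $\E_\epsilon H(u,\epsilon)=\lambda_M\Phi_M(u)$. By Dini's theorem there is $M'$ such that $\E_\epsilon[H(u,\epsilon);|\epsilon|\le M']\ge\lambda''\Phi_M(u)$ on $[-M,M]$. On the box $\mathcal B=[-M,M]\times[-M',M']$ it follows that
\[
\E_{u',\epsilon'}[W(u,\epsilon,u')H(u',\epsilon');(u',\epsilon')\in\mathcal B]\ge\lambda''H(u,\epsilon).
\]
On these compact ranges, $W$ and $H$ are continuous and bounded away from $0$ and $\infty$. Let $A=\{i\notin S_0:(u_i,\epsilon_i)\in\mathcal B\}$. By the uniform law of large numbers and $k=o(n)$, with probability tending to one $|A|\ge cn$ and
\[
\sum_{j\in A\setminus F}W(u_i,\epsilon_i,u_j)H(u_j,\epsilon_j)\ge n\lambda'H(u_i,\epsilon_i)\qquad\text{for all }i\in A,\ |F|\le k.
\]
Iterate this inequality, taking for $F$ the indices already visited. The paths through $k$ distinct points of $A$ then have total weight at least $c(n\lambda')^k$. Closing a path into a cycle costs a bounded factor, and each cycle arises from $k$ paths. These cycles have $C_\Pi=0$. As $\lambda'<\lambda$ was arbitrary, the weights \eqref{weight} sum to at least $(n\lambda)^ke^{-o_P(k)}$.

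\textbf{Step 3: a tilted upper bound.} Let $\psi(x,x',\epsilon)$ be a polynomial of degree at most two, and put $\Psi_\Pi=\sum_{i\in S(\Pi)}\psi(x_i,x_{\pi(i)},\epsilon_i)$. Let $\mathcal K_{t,\eta}$ have kernel $\E_\epsilon[We^{t\psi+\eta\|x-x'\|^2}]$. Because $\nu$ is sub-Gaussian, this operator is differentiable in Hilbert--Schmidt norm for $(t,\eta)$ near $0$. Perturbing the simple top eigenvalue of $\mathcal K^*\mathcal K$ gives $\|\mathcal K+E\|=\lambda+\langle\Phi,E\Phi\rangle+O(\|E\|^2)$. Thus
\begin{equation}\label{pert}
\log\|\mathcal K_{t,\eta}\|=\log\lambda+t\E^*\psi+o(t)+O(\eta).
\end{equation}

Let $D_\Pi=\sum_i\|x_{\pi(i)}-x_i\|^2$ and fix $\eta>0$. Then
\[
(1+\|\beta_0\|)\|C_\Pi\|\le\eta D_\Pi+\frac{(1+\|\beta_0\|)^2}{4\eta}\sum_{i\in S(\Pi)\cap S_0}e_i^2 .
\]
Truncate $e_i^2$ at a large constant, and bound the sum of the excesses over $S_0$ by Chebyshev's inequality. This gives $M=M(\eta)$ such that, with probability tending to one, for all $\Pi\in\Pk$,
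\begin{equation}\label{cross}
(1+\|\beta_0\|)\|C_\Pi\|\le\eta D_\Pi+M|S(\Pi)\cap S_0|+\eta k .
\end{equation}

The expectation of $W_\Pi e^{t\Psi_\Pi+\eta D_\Pi}$ factorizes over the cycles of $\pi$. A cycle of length $l\ge2$ contributes $\mathrm{tr}\,\mathcal K_{t,\eta}^l\le B\|\mathcal K_{t,\eta}\|^l$, where $B$ is any integer exceeding $\|\mathcal K_{t,\eta}\|_{\rm HS}^2/\|\mathcal K_{t,\eta}\|^2$. The sum of $B^{\#\text{cycles}}$ over the permutations of $j$ points is $B(B+1)\cdots(B+j-1)\le j!(j+1)^B$. Also $\sum_{|S|=j}e^{M|S\cap S_0|}\le(n+ke^M)^j/j!$. Summing over $j\le k$, we get
\begin{equation}\label{anneal}
\E\sum_{\Pi\in\Pk}W_\Pi e^{t\Psi_\Pi+\eta D_\Pi+M|S(\Pi)\cap S_0|}\le(n\|\mathcal K_{t,\eta}\|)^ke^{o(k)} .
\end{equation}
Fix $\delta>0$ and a small $t\in(0,1)$. By Step 2, \eqref{cross}, \eqref{anneal} and Markov's inequality, the posterior probability that $\Psi_\Pi+\|C_\Pi\|\ge k(\E^*\psi+\delta)$ is at most
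\[
\exp\big[k\{\log(\|\mathcal K_{t,\eta}\|/\lambda)-t(\E^*\psi+\delta)+\eta+o_P(1)\}\big].
\]
By \eqref{pert}, this tends to zero if first $t$ and then $\eta$ are chosen small. Using $\psi$, $-\psi$ and $0$ in turn, we conclude that
\[
\Psi_\Pi=k\E^*\psi+o_P(k),\qquad C_\Pi=o_P(k).
\]

\textbf{Step 4: conclusion.} Take for $\psi$ the coordinates of $(u+\epsilon)(x'-x)$. The law of $(x,x')$ under $\E^*$ is symmetric, so this vector has mean $(2\alpha-1)v_\alpha$. Hence $T_\Pi=(2\alpha-1)kv_\alpha+o_P(k)$. Together with \eqref{post} and Step 1, this proves \eqref{bias}.

In particular, $\|\Pi X(\beta-\beta_0)\|^2=O_P(1+k^2/n)=o_P(k)$. Moreover,
\[
\|(\Pi-\Pi_0)X\beta_0\|^2=\sum_i(u_{\pi(i)}-u_i)^2-2\beta_0^TC_\Pi+\sum_{i\in S_0}e_i^2 .
\]
The first sum is $2k\beta_0^Tv_\alpha+o_P(k)$, by Step 3 with $\psi=(u-u')^2$. The last is $2k_0\beta_0^Tv_1+O_P(\sqrt k)$. This proves \eqref{loss}.
\end{proof}

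\begin{corollary}\label{c1}
In Theorem \ref{t2}, let $\nu=\mathrm N(0,I_d)$, $\beta_0\neq0$ and $k_0=k$. Put $\kappa=(1+4a\|\beta_0\|^2)^{1/2}$ and $c_\alpha=2/\{\kappa(\kappa+1)\}$. Then
\[
\frac Lk=2(1+c_\alpha)\|\beta_0\|^2+o_P(1),\qquad
\beta-\beta_0=-\{1-(2\alpha-1)c_\alpha\}\frac kn\beta_0+o_P\Big(\frac kn\Big)+O_P(n^{-1/2}).
\]
For $\alpha<1$, the exact contraction rate for $\beta$ is $n^{-1/2}+k/n$. If also $k/\sqrt n\to\infty$, an equal-tailed credible interval of fixed level for a nonzero coefficient has coverage tending to zero.
\end{corollary}

\begin{proof}
Let $s=\|\beta_0\|^2$. Gaussian integration shows that $\exp\{-(\kappa-1)u^2/(4s)\}$ is an eigenfunction of $\mathcal K$. It is positive, so it is proportional to $\Phi$. Under $\E^*$, the variable $(u-u')/\sqrt2$ is then centered normal with precision $(\kappa+1)/(2s)+2a=1/(sc_\alpha)$. It is independent of the components of $x,x'$ orthogonal to $\beta_0$. Thus $v_\alpha=c_\alpha\beta_0$. The remaining claims follow from \eqref{bias}, since $(2\alpha-1)c_\alpha<1$ for $\alpha<1$.
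\end{proof}

\subsection{Reduction to the alternative formulation}
In this subsection $x_i\sim\mathrm N(0,I_d)$. Let $r=\|\beta\|/(\|\beta\|^2+\sigma^2)^{1/2}$.

\begin{lemma}\label{l1}
For every $\Pi$ with $|\Pi|=j$,
\[
\chi^2(\bar P_{\vartheta,\Pi}\,\|\,Q_{\vartheta,j})\le C(j/n)^c .
\]
The constants are uniform for $r$ in a compact subset of $(0,1)$.
\end{lemma}

\begin{proof}
We may assume $j\ge2$. The components of the $x_i$ orthogonal to $\beta$ are i.i.d.\ and independent of the rest under both laws. So we reduce each pair to $(\xi_i,\upsilon_i)$, the standardized values of $x_i^T\beta$ and $y_i$. Now $g$ is the standard normal density on $\mathbb R^2$, and $f=gK_r$. Here $K_r(\xi,\upsilon)=\sum_{l\ge0}r^lh_l(\xi)h_l(\upsilon)$ is Mehler's kernel, and the $h_l$ are the orthonormal Hermite polynomials.

Let $S=S(\Pi)$. The pairs in $S$ are independent of the others, and they have density $R^r_\pi=\prod_{i\in S}K_r(\xi_{\pi(i)},\upsilon_i)$ with respect to $g^{\otimes S}$. Let $\bar R^r$ be the average of $R^r_{s^{-1}\pi s}$ over all permutations $s$ of $S$.

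\textbf{Step 1: $\|\bar R^r\|_2$ is bounded for every cycle type.} Integrating out first the $\upsilon_i$ and then the $\xi_i$ gives, as in \cite{BH},
\[
\langle R^r_\pi,R^r_{\pi'}\rangle=F(\pi^{-1}\pi'),\qquad F(\gamma)=\prod_{\text{cycles }O\text{ of }\gamma}(1-r^{2|O|})^{-1}.
\]
Color $S$ with three colors so that $i$ and $\pi(i)$ always differ. For colors $p\ne q$, let $V_{pq}$ be the set of $i$ of color $p$ such that $\pi^{-1}(i)$ has color $q$. Let $s$ consist of independent uniform permutations $s_{pq}$ of these six sets. Further averaging can only decrease an $L^2$ norm, so
\[
\|\bar R^r\|_2^2\le\big\|\E_sR^r_{s^{-1}\pi s}\big\|_2^2=\E F(\gamma),\qquad\gamma=\pi^{-1}s^{-1}\pi s .
\]
The map $\pi$ sends the color class $\bigcup_qV_{pq}$ onto the disjoint set $\bigcup_qV_{qp}$. Hence $\gamma$ preserves this class, and on it $\gamma=\gamma'\circ s_{pq}$, where $\gamma'$ is independent of $s_{pq}$. The first-return map $\gamma_{pq}$ of $\gamma$ on $V_{pq}$ is the first-return map of $\gamma'$ composed with $s_{pq}$. It is therefore uniformly distributed.

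Every cycle of $\gamma$ induces a cycle of no greater length in some $\gamma_{pq}$. Thus $F(\gamma)\le\prod_{p\ne q}F(\gamma_{pq})$. The numbers $n_l$ of $l$-cycles of a uniform permutation satisfy $\E\prod_l\binom{n_l}{m_l}\le\prod_l(l^{m_l}m_l!)^{-1}$. H\"older's inequality and the binomial theorem now give
\begin{equation}\label{second}
\|\bar R^r\|_2^2\le\max_{p\ne q}\E F(\gamma_{pq})^6\le\exp\Big(\sum_{l\ge1}\frac{(1-r^{2l})^{-6}-1}{l}\Big)<\infty .
\end{equation}

\textbf{Step 2: hiding the mismatched pairs.} Put $\tau=r^{1/3}$ and $N=\lfloor n/j\rfloor$. Consider the following channel. Given an input $V\in\mathbb R^2$, draw one pair from $g_V=\mathrm N(\tau V,(1-\tau^2)I_2)$ and $N-1$ pairs from $f$. Output this block $Z$ in random order.

Apply the channel independently to $j$ inputs, add $n-jN$ further pairs from $f$, and shuffle everything. Independent standard normal inputs produce $Q_{\vartheta,j}$. Inputs with density $\bar R^\tau$ produce $\bar P_{\vartheta,\Pi}$, because each correlation $\tau$ becomes $\tau^3=r$.

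For standard normal $V$, define $A\psi=\E[\psi(V)\mid Z]$, and let $\varrho\le1$ be the $L^2$ norm of $A$ on centered functions. The operator $A$ preserves constants and centered functions. Hence $A^{\otimes j}$ also has norm at most $\varrho$ on centered functions. The likelihood ratio of the $j$ blocks is $A^{\otimes j}\bar R^\tau$, so data processing gives
\begin{equation}\label{sdpi}
\chi^2(\bar P_{\vartheta,\Pi}\,\|\,Q_{\vartheta,j})\le\varrho^2\|\bar R^\tau\|_2^2 .
\end{equation}

Let $\Upsilon=p(Z\mid V)/p(Z)-1$, with norms taken under the product of the laws of $V$ and $Z$. The Hilbert--Schmidt bound gives $\varrho\le\|\Upsilon\|_2$. Choose $\delta>0$ with $(1+\delta)\tau<1$. Then $K_\tau\in L^{2+\delta}(g)$, and $g_V/g$ is a product of two such kernels. By data processing, $\|\Upsilon\|_{2+\delta}\le\|g_V/g-1\|_{2+\delta}\le C$.

Next, $p(Z\mid V)$ has density $N^{-1}\sum_{i\le N}(g_V/f)(z_i)$ with respect to $f^{\otimes N}$. The Gaussian integral $\E_V\int(g_V/f)^{\delta'+1}f$ is finite for some $\delta'\in(0,1)$. The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum_i\zeta_i|^{1+\delta'}\le2\sum_i\E|\zeta_i|^{1+\delta'}$ for independent centered $\zeta_i$. It yields
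\[
\|\Upsilon\|_1\le2\,\E_V\int|p(\cdot\mid V)-f^{\otimes N}|\le CN^{-\delta'/(1+\delta')}.
\]
Interpolating between $L^1$ and $L^{2+\delta}$ gives $\varrho^2\le CN^{-c}$. All these constants are locally uniform in $r\in(0,1)$. Since $N\ge n/(2j)$, the lemma follows from \eqref{second} and \eqref{sdpi}.
\end{proof}

We write $P_n\lhd Q_n$ for contiguity, meaning that $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$.

\begin{lemma}\label{l2}
If $\vartheta$ is fixed and $j\le n/2$, then $Q_{\vartheta,j}\lhd\mu_{\vartheta,j/n}^{\otimes n}$.
\end{lemma}

\begin{proof}
The laws coincide for $j=0$. Otherwise, let $s_i$ indicate that the $i$th draw from the mixture came from $g_\vartheta$. The likelihood ratio is $\Pr(\sum s_i=j\mid z_1,\dots,z_n)/\Pr(\sum s_i=j)$. By Stirling's formula, the denominator is at least $c/\sqrt j$.

Given the data, the $s_i$ are independent Bernoulli variables with means $p_i=(j/n)g_\vartheta(z_i)/\mu_{\vartheta,j/n}(z_i)$. Fourier inversion bounds the numerator by $C\{\sum p_i(1-p_i)\}^{-1/2}$. With $Q_{\vartheta,j}$-probability tending to one, at least $cn$ pairs have $\|z_i\|\le1$, and each of these has $p_i(1-p_i)\ge cj/n$. On that event the likelihood ratio is bounded.
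\end{proof}

\subsection{Posterior contraction under the hierarchical prior}

\begin{theorem}\label{t3}
Let the $x_i$ be i.i.d.\ $\mathrm N(0,\Sigma)$ with $\Sigma\succ0$, and suppose that $\mathrm{SNR}=\beta_0^T\Sigma\beta_0/\sigma_0^2>0$. Take $\alpha=1$ and a proper prior density for $\vartheta$ that is continuous and positive at $\vartheta_0$. Let $\mathcal I=\mathrm{diag}(\Sigma/\sigma_0^2,1/(2\sigma_0^4))$, and let $\Pi_0$ be any sequence with $k_0=o(n)$.
\begin{enumerate}
\item[(a)] Under a hierarchical prior, $\vartheta-\vartheta_0=O_P(n^{-1/2})$ and $|\Pi|-k_0=O_P(\sqrt n)$.
\item[(b)] Under a hierarchical prior with $\mathrm{SNR}\ge1/3$,
\begin{equation}\label{bvm}
\big\|\mathsf P_1(\vartheta\in\cdot\mid X,\mathbf y)-\mathrm N\big(\hat\vartheta_{\rm or},(n\mathcal I)^{-1}\big)\big\|_{\rm TV}\to0\quad\text{in probability}.
\end{equation}
Under the prior $\mathcal U(\mathcal P_{n,k_0})$, which uses $k_0$, \eqref{bvm} holds for every $\mathrm{SNR}>0$.
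\item[(c)] If $\mathrm{SNR}<1/3$, no estimator $\check\beta_n(X,\mathbf y)$ satisfies $\check\beta_n-\bor=o_P(n^{-1/2})$ along every sequence with $k_0=o(n)$. In particular, no choice of priors makes \eqref{bvm} hold along all such sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
A linear change of variables reduces the proof to $\Sigma=I_d$. Put $\vartheta_h=\vartheta_0+h/\sqrt n$ and $\rho_n=k_0/n$. We omit the subscript $\vartheta_0$, writing $f,g,\mu_\rho,Q_j$. Let $P_{h,j}$ be the law of the data when $\vartheta=\vartheta_h$ and $\Pi$ is drawn from the prior given $|\Pi|=j$. Lower-case letters denote densities. By invariance of the prior, $P_{h,j}$ is an average of laws $\bar P_{\vartheta_h,\Pi}$, so Lemma \ref{l1} applies to it.

The posterior of $(h,j)$ is proportional to $w_j\mathsf p(\vartheta_h)p_{h,j}$, where $\mathsf p$ is the prior density of $\vartheta$. This is a symmetric function of the pairs. By Lemma \ref{l1}, we may study it under $Q_{k_0}$.

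\textbf{Step 1: the scale of the number of mismatches.} Let
\[
J(\rho)=\int\frac{g^2}{f+\rho g}\ \ge\ \frac1{1+\rho}.
\]
The function $\rho J(\rho)$ is increasing, and it tends to $0$ as $\rho\downarrow0$ by dominated convergence. So there is a unique $\delta_n>0$ with $n\delta_n^2J(\rho_n+\delta_n)=1$, and $\delta_n=O(n^{-1/2})$. Put $\bar\rho=\rho_n+\delta_n$, $J_n=J(\bar\rho)$ and $m_n=n\delta_n$. Then
\begin{equation}\label{scale}
m_n^2=n/J_n,\qquad \bar\rho J_n\to0,\qquad m_n\ge(\bar\rho J_n)^{-1}\to\infty,\qquad J_n\to\int g^2/f\in(1,\infty].
\end{equation}
In the standardized coordinates of Lemma \ref{l1}, $g$ has precision matrix $I_2$, and the precision matrix of $f$ has eigenvalues $1/(1\pm r)$. Hence $\int g^2/f<\infty$ exactly when $1/(1-r)<2$. This says $r<1/2$, or equivalently $\mathrm{SNR}=r^2/(1-r^2)<1/3$. Thus $m_n=O(\sqrt n)$ always, and $m_n=o(\sqrt n)$ when $\mathrm{SNR}\ge1/3$.

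\textbf{Step 2: contiguity.} For $M\ge1$, let $\mathcal W_M=\{j:|j-k_0|\le M^4m_n\}$ under a hierarchical prior. Under $\mathcal U(\mathcal P_{n,k_0})$, let $\mathcal W_M=\{k_0\}$. Define
\[
\bar Q_M=\sum_{j\in\mathcal W_M}w_jQ_j\Big/w(\mathcal W_M),\qquad w(\mathcal W_M)=\sum_{j\in\mathcal W_M}w_j .
\]
We claim that $Q_{k_0}\lhd\bar Q_M$ for fixed $M$. Only the hierarchical case needs proof.

Let $0<t\le\tau\le1/2$ and $\rho=\rho_n+t\delta_n$. For large $n$ we have $\mu_\rho\ge t(f+\bar\rho g)$, so
\[
n\int(\sqrt{\mu_\rho}-\sqrt{\mu_{\rho_n}})^2\le nt\delta_n^2\int\frac{(g-f)^2}{f+\bar\rho g}\le nt\delta_n^2(J_n+1)\le3\tau .
\]
Hence the average of $\mu_\rho^{\otimes n}$ over $t\in(0,\tau)$ is within $\sqrt{3\tau}$ of $\mu_{\rho_n}^{\otimes n}$ in total variation. This average equals $\sum_jb_jQ_j$, where $(b_j)$ is a mixture of binomial laws. The beta integral gives $b_j\le1/(\tau m_n)$. Each binomial has mean within $m_n/2$ of $k_0$, and variance at most $n\bar\rho=o(m_n^2)$ by \eqref{scale}. So $(b_j)$ gives mass $1-o(1)$ to $\mathcal W_1\setminus\{1\}$.

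By \eqref{H}, $\sum_jb_jQ_j(A_n)\le C_{M,\tau}\bar Q_M(A_n)+o(1)$ for any events $A_n$. Letting $\tau\downarrow0$ after $n\to\infty$ gives $\mu_{\rho_n}^{\otimes n}\lhd\bar Q_M$. Lemma \ref{l2} now proves the claim.

\textbf{Step 3: local expansion.} Let $\dot\ell$ be the score of $f_\vartheta$ at $\vartheta_0$, and put
\[
\Delta_{n,j}=n^{-1/2}\Big\{\sum_i\dot\ell(z_i)-j\int\dot\ell g\Big\},\qquad\Delta_n=\Delta_{n,k_0}.
\]
Uniformly for $\|h\|\le M$ and $j\in\mathcal W_M$,
\begin{equation}\label{lan}
\int\big|p_{h,j}-q_j\exp(h^T\Delta_{n,j}-h^T\mathcal Ih/2)\big|\to0 .
\end{equation}
To see this, use Lemma \ref{l1} to replace $P_{h,j}$ by $Q_{\vartheta_h,j}$, and reveal which $j$ pairs come from $g$. Since $j=o(n)$, these pairs contribute $o_P(1)$ to the log-likelihood ratio, and their centered scores contribute $o_P(1)$ to $\Delta_{n,j}$. Taylor expansion for the other pairs shows that the likelihood ratio is the exponential in \eqref{lan} plus $o_P(1)$. Both are bounded in $L^2$, because all densities are Gaussian and $\dot\ell$ is quadratic. So the difference tends to zero in $L^1$. Averaging over the revealed set gives \eqref{lan}, since $\Delta_{n,j}$ does not depend on that set.

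\textbf{Step 4: a test for $\vartheta$.} Let $d_K$ be the supremum distance between distribution functions. Write $\theta=(\vartheta,\rho)$ and $\theta_n=(\vartheta_0,\rho_n)$. There is $c_0>0$ such that, for large $n$ and all $\theta$,
\begin{equation}\label{ident}
d_K(\mu_\theta,\mu_{\theta_n})\ge c_0\min(\|\theta-\theta_n\|,1).
\end{equation}
To prove this, note that under $\mu_\theta$
\[
\E y^2=\|\beta\|^2+\sigma^2,\qquad\E xy=(1-\rho)\beta,\qquad\E(\|x\|^2-d)y^2=2(1-\rho)\|\beta\|^2 .
\]
Suppose that $d_K/\min(\|\theta-\theta_n\|,1)\to0$ along some sequence. Then $\mu_\theta\to f$ weakly. The $x$- and $y$-marginals are Gaussian, so these moments converge, which forces $\theta\to(\vartheta_0,0)$. The map $\theta\mapsto\mu_\theta$ is continuously differentiable in $L^1$. Hence its derivative at $(\vartheta_0,0)$ vanishes in some direction $(\dot\beta,\dot\sigma^2,\dot\rho)\neq0$. The last two moments give $\dot\beta=\dot\rho\beta_0$ and $2\beta_0^T\dot\beta=\dot\rho\|\beta_0\|^2$. So $\dot\rho=0$ and $\dot\beta=0$, and the first moment gives $\dot\sigma^2=0$. This contradiction proves \eqref{ident}.

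Under any $(\vartheta,\Pi)$, the pairs split into four groups, each consisting of i.i.d.\ pairs: the unmoved pairs and the three color classes of Lemma \ref{l1}. Kiefer's inequality \cite{Ki} bounds the probability that the empirical law of $m$ i.i.d.\ vectors is at $d_K$-distance more than $t$ from their common law by $Ce^{-cmt^2}$, with constants depending only on the dimension. Applied to the four groups, it shows that the empirical law $\mathbb P_n$ of all pairs satisfies
\[
\Pr\{d_K(\mathbb P_n,\mu_{\vartheta,|\Pi|/n})>t\}\le Ce^{-cnt^2}.
\]
The same bound holds under $Q_{k_0}$. Let $E_1=\{d_K(\mathbb P_n,\mu_{\theta_n})\le c_0M/(2\sqrt n)\}$, with $M\le\sqrt n$. Then $Q_{k_0}(E_1^c)\le Ce^{-cM^2}$, and
\begin{equation}\label{test1}
P_{h,j}(E_1)\le Ce^{-c\min(\|h\|^2,n)}\qquad\text{for all }j\text{ and }\|h\|>M .
\end{equation}

\textbf{Step 5: a test for $j$.} Put $t_j=(j-k_0)/m_n$ and
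\[
\omega=\frac{\bar\rho g}{f+\bar\rho g},\qquad U_n=\frac{\delta_n}{\bar\rho}\sum_i\Big\{\omega(z_i)-\int\omega\mu_{\rho_n}\Big\}.
\]
The summands of $U_n$ have range at most $1$. We have
\[
\int\omega g=\bar\rho J_n,\qquad\int\omega f\le\bar\rho,\qquad\int\omega^2\mu_{j/n}\le\bar\rho^2J_n\max(1,t_j).
\]
By \eqref{scale}, under $Q_j$ the statistic $U_n$ therefore has $|\E U_n|\ge c_1|t_j|$ and variance at most $\max(1,t_j)$. It is centered when $j=k_0$.

Let $E_2=\{|U_n|\le c_1M^4/2\}$. Chebyshev's inequality gives $Q_{k_0}(E_2^c)\le CM^{-8}$, and Bernstein's inequality gives $Q_j(E_2)\le e^{-c|t_j|}$ for $|t_j|>M^4$. For $\|h\|\le n^{1/4}$, Gaussian integration and data processing give $1+\chi^2(Q_{\vartheta_h,j}\|Q_j)\le e^{C\|h\|^2}$. Note that $|t_j|\le n$. Applying Cauchy--Schwarz with this bound, and again with Lemma \ref{l1}, we get
\begin{equation}\label{test2}
P_{h,j}(E_2)\le Ce^{C|t_j|^{1/2}-c|t_j|}\qquad\text{if }|t_j|>M^4\text{ and }\|h\|\le|t_j|^{1/4}.
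\end{equation}

\textbf{Step 6: localization.} Divide the posterior weights by $w(\mathcal W_1)\bar q_1$. For $j\in\mathcal W_1$ we have $\|\Delta_{n,j}-\Delta_n\|\le C$. By \eqref{lan} and Step 2, the set $\{\|h\|\le1\}\times\mathcal W_1$ then has weight at least $ce^{-\|\Delta_n\|}-o_P(1)$ under $Q_{k_0}$. Since $\Delta_n$ is tight, the total weight is bounded away from zero in probability.

Let $M=M_n\to\infty$ with $M_n\le\log n$, and let $\mathcal R$ be the weight outside the box $\{\|h\|\le M\}\times\mathcal W_M$. Under a hierarchical prior, $w_j/w(\mathcal W_1)\le C/m_n$. Every point outside the box either has $\|h\|>\max(M,|t_j|^{1/4})$ or is covered by \eqref{test2}. Using \eqref{test1} for the former,
\[
\E_{\bar Q_1}[\mathcal R;E_1\cap E_2]\le C\int_{\|h\|>M}\|h\|^4e^{-c\|h\|^2}dh+\frac C{m_n}\sum_{|t_j|>M^4}|t_j|^{(d+1)/4}e^{C|t_j|^{1/2}-c|t_j|}+n^Ce^{-cn}\to0 .
\]
The last term accounts for $\vartheta$ outside a fixed neighborhood of $\vartheta_0$ on which $\mathsf p$ is bounded. Under $\mathcal U(\mathcal P_{n,k_0})$, \eqref{count} gives $w_{k_0}=1-O(1/n)$. In that case \eqref{test1} handles $\|h\|>M$, and the remaining points contribute $O(M^{d+1}/n)$.

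By contiguity and $Q_{k_0}(E_1\cap E_2)\to1$, we obtain $\mathcal R=o_P(1)$ under $Q_{k_0}$. Thus the posterior mass of the box tends to one, however slowly $M_n$ grows. This proves (a).

\textbf{Step 7: the Gaussian limit.} Now fix $M$. In both cases of (b), $j-k_0=o(\sqrt n)$ uniformly on $\mathcal W_M$, so $\Delta_{n,j}=\Delta_n+o(1)$. By \eqref{lan},
\[
\int_{\|h\|\le M}\bigg|\frac{\mathsf p(\vartheta_h)\sum_{j\in\mathcal W_M}w_jp_{h,j}}{\mathsf p(\vartheta_0)\,w(\mathcal W_M)\,\bar q_M}-e^{h^T\Delta_n-h^T\mathcal Ih/2}\bigg|\,dh\to0
\]
in $\bar Q_M$-mean, and hence in $Q_{k_0}$-probability. Normalize, and let $M\to\infty$ using Step 6. The posterior of $h$ is then within $o_P(1)$ of $\mathrm N(\mathcal I^{-1}\Delta_n,\mathcal I^{-1})$ in total variation.

Under the true law, the centered scores of the pairs in $S_0$ have a sum with variance $O(k_0)$. The same is true of the oracle scores of those records. So $\Delta_n$ differs from the normalized oracle score by $o_P(1)$, and $\mathcal I^{-1}\Delta_n=\sqrt n(\hat\vartheta_{\rm or}-\vartheta_0)+o_P(1)$. This proves (b).

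\textbf{Step 8: impossibility below the threshold.} Suppose that $\mathrm{SNR}<1/3$ and that such an estimator $\check\beta_n$ exists. Let $\hat\beta_{\rm LS}=(X^TX)^{-1}X^T\mathbf y$. Taking $\Pi_0=I$ shows that $\sqrt n(\check\beta_n-\hat\beta_{\rm LS})\to0$ under $f^{\otimes n}$.

Now draw $\Pi_0$ uniformly among the permutations with $k_0=\lfloor\sqrt n\rfloor$. By Lemmas \ref{l1} and \ref{l2}, the law of the data is contiguous to $\mu_{\rho_n}^{\otimes n}$. That law is contiguous to $f^{\otimes n}$, because
\[
1+\chi^2(\mu_{\rho_n}^{\otimes n}\|f^{\otimes n})=\{1+\rho_n^2\chi^2(g\|f)\}^n\le e^{\chi^2(g\|f)}<\infty .
\]
So we still have $\sqrt n(\check\beta_n-\hat\beta_{\rm LS})\to0$. However, $\sqrt n(\bor-\hat\beta_{\rm LS})=\sqrt n(X^TX)^{-1}T_{\Pi_0}\to\beta_0\ne0$. Hence $\check\beta_n-\bor=o_P(n^{-1/2})$ fails for the random $\Pi_0$, and therefore for some deterministic sequence. This is a contradiction. The last claim of (c) follows by taking $\check\beta_n$ to be the coordinatewise posterior median.
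\end{proof}

The following is immediate from \eqref{bvm} and the asymptotic normality of $\hat\vartheta_{\rm or}$.

\begin{corollary}
Under the conditions of Theorem \ref{t3}(b), equal-tailed credible intervals for the coefficients and for $\sigma^2$ have asymptotically nominal coverage. To first order, they have the same length as the intervals computed with $\Pi_0$ known.
\end{corollary}

\section{Performance evaluation}
The table evaluates the limits in Corollary \ref{c1} at $\|\beta_0\|=1$, for the fixed temperatures considered in \cite{CD} and for $\alpha=1$. The entries come from the formulas and are not simulation results.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\alpha$&$0.1$&$0.5$&$0.75$&$0.99$&$1$\\\hline
Limit of $L/k$&$3.58$&$3.17$&$3.30$&$3.94$&$4$\\\hline
Bias of $\beta$, in units of $-k\beta_0/n$&$1.63$&$1$&$0.67$&$0.05$&$0$\\\hline
\end{tabular}
\end{center}
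Tempering lowers the loss $L$ somewhat, but it shrinks $\beta$ toward zero. Least squares that ignores the mismatches has bias $1$ in these units. So $\alpha=1/2$ corrects none of that bias, and smaller values of $\alpha$ add to it. At $\alpha=1$, \eqref{bias} shows that a loose bound $k$ leaves a leading bias of $(k-k_0)\beta_0/n$. The hierarchical prior avoids this by learning $k_0$ from the data.

These conclusions concern fixed dimension, a fixed signal-to-noise ratio, and mismatches that do not depend on the data. The threshold $1/3$ is proved for Gaussian designs only.

\end{document}
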